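# Counting the Ways to Link

Claude

*Autonomous unpublished manuscript*

## Abstract

Exact methods for tuning linkage-based clustering enumerate the parameter regions on which the algorithm's behavior is constant. For mixtures of single and complete linkage on $n$ points, a count of possible comparisons gives $O(n^8)$ regions, while experiments find a few hundred. In this work, we ask how many of those comparisons one instance can force the algorithm to use. We show that the worst case is $\Theta(n^8)$, and that the Hamming loss can jump this many times between $0$ and almost $1/2$. More generally, mixtures of $K$ quantile linkages and $L$ metrics, with $p=K+L-2$ free parameters, have $\Theta(n^{4Kp})$ regions in the worst case. The only exception is pure single linkage, which has $\Theta(n^{3p})$. To establish the exception, we prove that a graph with $n$ vertices, $m$ edges, and weights affine in $p$ parameters has $O((mn)^p)$ ordered minimum spanning trees. For $p\ge2$, the best bound we know of was $O(m^{2p})$, even for unordered trees.

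## 1 Introduction

**Overview.** Agglomerative clustering requires two choices: a metric on points, and a merge function that extends it to clusters. Balcan, Dick, and Lang (2020) learn both from examples by optimizing over convex combinations of base metrics and base merge functions. Their learning procedure traverses an *execution tree*, whose leaves are the parameter regions with a fixed merge sequence. Its cost is governed by the number of leaves.

The known bound on this number ignores how clusters are formed. A comparison between two mixed single–complete merge distances involves eight points, so there are $O(n^8)$ critical parameters. For a critical parameter to matter, however, earlier merges must make those eight points the closest and farthest pairs of the two competing merges, and they must do so at that very parameter. This appears to be rare: Balcan, Dick, and Lang report an average of 362.6 loss discontinuities on MNIST instances with $n=1000$. We ask whether the merging process itself prevents most critical parameters from mattering.

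**Our Results.** We determine the worst case, up to a constant factor, for every fixed number of metrics and every fixed set of rational quantile linkages. These merge functions return a given quantile of the distances between two clusters, such as the minimum, median, or maximum. Some special cases follow.

| Merge function | Metrics | Counting bound | Worst case |
|---|---|---|---|
| Single–complete mixtures | $1$ | $O(n^8)$ | $\Theta(n^8)$ |
| Single–complete mixtures | $L$ | $O(n^{8L})$ | $\Theta(n^{8L})$ |
| Complete linkage | $L$ | $O(n^{4(L-1)})$ | $\Theta(n^{4(L-1)})$ |
| Single linkage | $L$ | $O(n^{4(L-1)})$ | $\Theta(n^{3(L-1)})$ |

Our first contribution is an instance on which the clustering algorithm performs a binary search for its own parameters. Each round uses the earlier outcomes to select the points for the next comparison. The loss oscillates across the resulting regions, so the lower bound applies to every method that lists the pieces of the loss function.

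Our second contribution is a smaller upper bound for single linkage, together with a matching construction. A rank argument shows that in each tie, one of the tied edges contributes a factor of $n$ to the count instead of $n^2$. The argument applies to parametric minimum spanning trees in any graph.

**Related work.** Balcan, Nagarajan, Vitercik, and White (2017) proved the $O(n^8)$ bound. Their pseudo-dimension lower bound uses instances with linearly many discontinuities, and we know of no larger published example for this family. Balcan, Dick, and Lang (2020) extended the counting argument to several metrics and merge functions, and our $O(n^{4Kp})$ upper bound is their argument combined with a theorem of Warren (1968). Balcan, Seiler, and Sharma (2022) give output-sensitive algorithms for several parameters.

Exponentially many regions are known for power-mean linkage, where successive merges read digits of the exponent (Balcan et al., 2017). Sharma (2026) proves NP-hardness of tuning that family and a polynomial smoothed bound. We borrow the idea of reading digits, which also appears in neural network lower bounds (Bartlett, Maiorov, and Meir, 1998). A power mean depends on every point in a cluster, so it can add up all earlier digits. Our comparisons see only $4K$ points, and the digits must be encoded in which points these are. The selection mechanism resembles the greedy clique computations of Cook (1985). Dhulipala et al. (2022) simulate circuits with average linkage.

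With one parameter, a graph has $O(mn^{1/3})$ minimum spanning trees (Dey, 1998). The case $p=1$ of our bound on ordered trees also follows from the concave chains used there and by Eppstein (1998). For several parameters, the known bound is $O(m^{2p})$ (Seipp, 2013; Hausbrandt and Ruzika, 2025). Our proof adapts two ideas from proofs of the upper bound theorem for polytopes: charging a vertex to half of its constraints (Seidel, 1995), and counting with a triangular matrix of multilinear forms (Alon and Kalai, 1985).

## 2 Counting Parameter Regions

An instance is a finite set $S$ with metrics $d_1,\dots,d_L$. Fix rational numbers $0\le q_1<\dots<q_K\le1$. Let $D_r(A,B;d)$ be the $\max\{1,\lceil q_r|A||B|\rceil\}$-th smallest of the $|A||B|$ distances between $A$ and $B$. Quantile $0$ is single linkage and quantile $1$ is complete linkage. For a parameter $\zeta=(\alpha,\beta)$ in the product of probability simplices $Z=\Delta_K\times\Delta_L$, put
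$$d_\beta=\sum_l\beta_ld_l,\qquad D_\zeta(A,B)=\sum_r\alpha_rD_r(A,B;d_\beta).$$
We assume $p=\dim Z=K+L-2\ge1$. Implied constants may depend on $L$ and the quantiles.

A *run at $\zeta$* starts from singletons and repeatedly merges a pair of clusters minimizing $D_\zeta$, with ties broken arbitrarily. For a target with two clusters, the *Hamming loss* of a run is the fraction of points misplaced by the root split of its cluster tree, under the better matching of sides to target clusters. It is at most $1/2$.

**Definition 1.** A parameter is *tie-free* if it has exactly one run. A *region* is a connected component of the set of tie-free parameters. Let $R(S)$ be the number of regions, and $T(S)$ the number of distinct cluster trees at tie-free parameters.

Each merge sequence is a run on a closed set of parameters. Hence regions are open in $Z$, the run is constant on each region, and $T(S)\le R(S)$. Under any tie-breaking rule, the execution tree has at least $T(S)$ leaves.

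**Theorem 1.** *Over instances with at most $n$ points, the maxima of $R(S)$ and $T(S)$ are both $\Theta(n^{4Kp})$ if $q_K>0$. They are both $\Theta(n^{3p})$ if $q_K=0$, that is, for pure single linkage.*

**Theorem 2.** *Let $q_K>0$. For all large $n$, there are an instance with at most $n$ points and Euclidean base metrics, a two-cluster target, and $\Omega(n^{4Kp})$ cubes in $Z$ of dimension $p$ with disjoint interiors, with the following property. Every run at the center of a cube has loss $0$, and every run on the boundary of a cube has loss greater than $0.49$.*

The key step is to extract $4K\log_2n-O(1)$ binary digits of each parameter using $n$ points. The rest of this section gives the construction, with complete proofs in Appendix A. Single linkage is treated in Section 3.

Our first lemma lets us ignore ties and the triangle inequality when building instances.

**Lemma 1.** *Let $d_1,\dots,d_L$ be any real functions on unordered pairs of distinct points, and let $Z_1,\dots,Z_k\subseteq Z$ be compact. There are Euclidean metrics $d'_1,\dots,d'_L$ whose tie-free parameters are dense, such that every run for $d'$ in some neighborhood of $Z_i$ is a run for $d$ at a point of $Z_i$.*

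**Coordinates.** Fix an interior point $(\alpha^\circ,\beta^\circ)$ of $Z$ with smallest entry $\mu$. For an integer $h\ge1$, set
$$J=4Kh,\qquad \varepsilon=\frac{\mu\,2^{-J-2}}{K+L}.$$
Let $\xi_1,\dots,\xi_p$ be the functions $\alpha_r-\alpha_r^\circ$ for $r<K$ and $\beta_l-\beta_l^\circ$ for $l<L$. On $Z$ we can write
$$\xi_c=\sum_{r,l}\alpha_r\beta_l\gamma_{crl},\qquad|\gamma_{crl}|\le1.$$
For example, $\alpha_1-\alpha_1^\circ$ has coefficients $\mathbf 1[r=1]-\alpha_1^\circ$. Put $z_c=\xi_c/\varepsilon$, and let $Q$ be the box $z\in[0,1]^p$. On $Q$, no entry of $(\alpha,\beta)$ moves by more than $(K+L)\varepsilon$. Thus $Q\subset Z$ and
$$\alpha_K\ge\mu/2,\qquad|\alpha_r/\alpha_r^\circ-1|\le2^{-J-2}.\tag{1}$$

**Blocks and events.** Let $w$ be a common denominator of the quantiles. Points are grouped into *blocks*. Unless stated otherwise, a block has $w$ points, one of each color in $\mathbb Z_w$. For single–complete mixtures we can take $w=1$, so that these blocks are single points.

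There is one *round* $(c,j)$ for each $c\in[p]$ and $j\in[J]$. It will compute digit $j$ of $z_c$.

- The round has three *registers* $X,Y^0,Y^1$, with *anchor* blocks $x_{cj},y^0_{cj},y^1_{cj}$.
- For each $b\in\{0,1\}$ and $r\in[K]$, register $X$ has a *slot* $(X,b,r)$ and register $Y^b$ has a slot $(Y,b,r)$.
- Number these $4K$ slots from $0$. Slot $\sigma$ *reads* the rounds $(c,i)$ with $i<j$ and $i\equiv\sigma\pmod{4K}$. Each round $(c,i)$ with $i<j$ is therefore read by exactly one slot.
- A slot has one *candidate* block $v$ for every way of guessing a bit $s_i$ for each round $(c,i)$ it reads. We say that $v$ reads these rounds too, and put $\operatorname{val}(v)=\sum_is_i2^{-i}$.

To control the loss, we add one more register, with anchor $a$ and $p$ candidates called *flags*. Flag $c$ reads only round $(c,J)$ and guesses $0$. Finally, we add blocks $U$ and $V$. Each has 25 times as many points as all the preceding blocks together, with the colors equally represented. The target clustering is $(V,S\setminus V)$.

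We list *events* as follows. Go through the rounds in lexicographic order, listing the candidates of each round and then its *test*. Then list the flags, and then one last event. Give the events times $1,\dots,t^*$, and let $t_v$ be the time of candidate $v$.

**Distances.** Write $q=q_K$. Distances inside a block are $0$. Certain pairs of blocks are *linked*. A pair of points from linked blocks is *short* if their colors sum to one of $0,\dots,qw-1$ modulo $w$. Exactly a $q$ fraction of the pairs between linked blocks are short. A link *of length $t$* gives all its short pairs distance $t$ in every base metric. The links are these.

1. A candidate $v$ is linked at length $t_v+\frac12$ to the anchor of its register. For each round $(c,i)$ that it reads, with guess $s_i$, it is linked at length $t_v$ to $y_{ci}^{s_i}$.
2. Candidates $u,v$ are linked at length $\max(t_u,t_v)$, unless they belong to different registers of the same round.
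3. In each round, every block of $X$ is linked to every block of $Y^0$ and $Y^1$, with the test distances given below.
4. $U$ is linked to $a$ at length $t^*$ and to $V$ at length $t^*+\frac12$.

All pairs in different blocks that are not short have distance $M=2(t^*+1)/\mu$. The exception is such pairs meeting $V$, which have distance $M'=4M/\mu$.

For the test distances, consider round $(c,j)$ with test time $t$, and fix $b$. A *position* consists of a slot or anchor of $X$ with a color, together with a slot or anchor of $Y^b$ with a color. There are $N=(2K+1)(K+1)w^2$ positions, of which $qN$ are short. The integers $k_r=\max\{1,q_rN\}$ are distinct. Number the short positions $1,\dots,qN$ so that the one joining color $0$ of $(X,b,r)$ to color $0$ of $(Y,b,r)$ has number $k_r$. A pair of points in position number $k$ gets $d_l$-distance
$$t+\frac{2k+\theta}{2N+2}.$$
Here $\theta=0$ unless $k=k_r$ for some $r$. In that case the two points lie in candidates $u,v$, and
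$$\theta=(-1)^b\left(\frac{\gamma_{crl}}2-\varepsilon2^{-j-1}-\varepsilon\,\frac{\operatorname{val}(u)+\operatorname{val}(v)}{\alpha_r^\circ}\right).\tag{2}$$
We have $|\theta|\le\frac12+\frac\varepsilon4+\frac\varepsilon\mu<1$. So for every $\beta$, the test distances lie in $(t,t+1)$ and increase with the position number.

The next lemma describes every run in $Q$. A candidate is *correct* if all its guesses equal the outcomes defined in part (a).

**Lemma 2.** *Every run at $\zeta\in Q$ first merges each block into one cluster. After that, its $t$-th merge, for $t<t^*$, is as follows.*

*(a) If event $t$ is the test of round $(c,j)$, the cluster of each of the three anchors consists of that anchor and the correct candidate from each slot of its register. The cluster of $x_{cj}$ merges with that of some $y_{cj}^b$. We call $b_{cj}=b$ the outcome of the round, and the cluster of $y_{cj}^{1-b}$ its sink.*

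*(b) If event $t$ is a correct candidate, it joins the cluster of its register's anchor.*

*(c) If event $t$ is an incorrect candidate, it joins the sink of a round that it guessed wrongly.*

*Proof sketch.* The top quantile prevents two clusters from merging unless all their blocks are linked. A candidate prefers the anchors named by its guesses to its own anchor. After a right guess, however, the named anchor has merged with an $x$-anchor to which the candidate is not linked. ∎

The $4K$ surviving candidates together encode all earlier digits, and (2) turns them into the next threshold of a binary search.

**Lemma 3.** *Suppose $\zeta\in Q$ has $z_c=(g+\frac12)2^{-J}$ for an integer $g$. In every run at $\zeta$, the outcomes $b_{c1},\dots,b_{cJ}$ are the $J$ binary digits of $g$, most significant first.*

The number of candidates per slot doubles only once every $4K$ rounds. The instance therefore has $O(2^h)$ points but $2^{Jp}=(2^h)^{4Kp}$ outcome vectors, which gives the lower bound.

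**Extensions.** The construction has two further consequences. The first concerns learning the metric for a fixed merge function.

**Corollary 1.** *Let $q_K>0$ and $L\ge2$, and fix $\alpha$ with positive entries. When only $\beta$ varies, the worst-case number of regions is $\Theta(n^{4K(L-1)})$.*

With two metrics, the count is thus $\Theta(n^3)$ for single linkage, $\Theta(n^4)$ for complete linkage, and $\Theta(n^8)$ for every fixed mixture strictly between them.

**Corollary 2.** *For single–complete mixtures and one metric, the depth-first procedure of Balcan, Dick, and Lang examines $\Omega(n^{11})$ pairs of clusters in the worst case.*

For comparison, running the clustering algorithm between every two consecutive critical parameters takes $O(n^{10}\log n)$ steps.

## 3 Single Linkage

Single linkage merges clusters in the order in which Kruskal's algorithm accepts edges. We bound the number of such orders in an arbitrary graph.

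**Theorem 3.** *Let $G$ be a connected graph with $n$ vertices and $m$ edges, whose weights $w_e(\beta)$ are affine functions of $\beta\in\mathbb R^p$. Break ties by a fixed order on the edges. The ordered list of edges accepted by Kruskal's algorithm takes at most $C_p(mn)^p$ values, where $C_p$ depends only on $p$.*

*Proof sketch.* Each list is valid on a polytope, and a vertex of that polytope is determined by at most $p$ groups of tied edges. We specify all but one edge of each group, in $O(m^p)$ ways. For a suitable choice of the omitted edges, the vertices with a common specification index a nonsingular triangular matrix of rank at most $n^p$. ∎

On the complete graph this gives $O(n^{3p})$ lists. The next lemma transfers the bound to regions and shows that it is attained, which completes Theorem 1. Both results are proved in Appendix B.

**Lemma 4.** *For single linkage with $L=p+1$ metrics, every instance with at most $n$ points has $R(S)=O(n^{3p})$, and some such instance has $T(S)=\Omega(n^{3p})$.*

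## 4 Conclusion

In this work we determine the worst-case number of parameter regions for mixtures of quantile linkages and metrics. The comparison count is tight for every such family except pure single linkage, where it is too large by a factor of $n$ per parameter. The small execution trees seen in experiments must therefore come from properties of the data.

Our lower bounds are asymptotic. The instances of Section 2 have a large constant overhead, use Euclidean dimension up to $n-1$, and pack their discontinuities into a small box. We do not determine the worst case in fixed dimension, or for mixtures that include average linkage.

## A Appendix for Counting Parameter Regions

We use the at most $n^{4K}$ polynomials
$$\sum_r\alpha_r\bigl(d_\beta(e_r)-d_\beta(e_r')\bigr),\tag{3}$$
where $e_1,e_1',\dots,e_K,e_K'$ range over pairs of points.

**Proof of Lemma 1.** For a fixed merge sequence, the set of pairs $(d,\zeta)$ at which it is a run is closed. If this set misses the compact set $\{d\}\times Z_i$, it misses a product neighborhood of it. There are finitely many sequences, so the claim about runs holds for every sufficiently small perturbation of $d$.

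Choose a perturbation in which the values of each $d_l$ are distinct. A tie between two different pairs of current clusters makes a polynomial (3) vanish, with $e_r\ne e_r'$ for all $r$. Such a polynomial is nonzero at the vertices of $Z$, so its zero set is nowhere dense. Hence tie-free parameters are dense.

Finally, add a large constant to every distance. This adds the same constant to every $D_\zeta$ and changes no run. Up to scale, each metric is now close to that of a regular simplex. Its Gram matrix relative to a base point is therefore positive definite, so it is Euclidean. ∎

**Proof of Lemma 2.** Two parts of one block have $D_\zeta=0$, while parts of different blocks have $D_\zeta\ge1$. So the blocks form first.

Call two unions of blocks $A,B$ *compatible* if every block of $A$ is linked to every block of $B$. In that case exactly $q|A||B|$ pairs are short. Every $D_r(A,B;d_\beta)$ is then a short distance, and $D_K$ is the largest short distance. Otherwise fewer than $q|A||B|$ pairs are short, and (1) gives
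$$D_\zeta(A,B)\ge\alpha_KM\ge t^*+1.\tag{4}$$

We use induction on $t$. By the inductive hypothesis, the clusters before event $t$ are of four kinds.

- *Lone blocks.* These are $U$, $V$, and the candidates with time at least $t$.
- *Open registers.* Each contains $a$ or an anchor of an untested round, together with the correct candidates of that register with time less than $t$.
- *Winners.* Each contains the two anchors $x_{ci}$ and $y_{ci}^{b_{ci}}$ of a tested round.
- *Sinks.* The sink of $(c,i)$ contains one anchor, some candidates of round $(c,i)$, and some candidates that read $(c,i)$. All these candidates have time less than $t$.

Call a pair of clusters *eligible* if $D_\zeta<t+1$. By (4), eligible pairs are compatible. The blocks $U$, $V$, and the candidates with time greater than $t$ are at distance at least $t+1$ from every outside point, so they belong to no eligible pair.

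The only links between anchors join $x_{cj}$ to $y_{cj}^0$ and $y_{cj}^1$. So two clusters containing anchors can be compatible only if they are $X$ and $Y^b$ of an untested round. Their distances exceed that round's test time, so they are eligible only if event $t$ is that test.

If event $t$ is a test, all candidates of its round have been processed, and each slot has exactly one correct candidate. The eligible pairs are exactly $(X,Y^0)$ and $(X,Y^1)$. This proves (a).

Now let event $t$ be a candidate $v$. Every eligible pair consists of $v$ and a cluster whose anchors are all linked to $v$. The other registers of $v$'s round are at distance at least $t+1$ from $v$. Winners are incompatible with $v$ because of their $x$-anchors. Two possibilities remain.

*Its own register.* Here $v$ is linked to the anchor at length $t+\frac12$ and to the other blocks at length $t$. Since $\alpha_K>0$, we get $t<D_\zeta\le t+\frac12$.

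*A sink containing $y_{ci}^{s_i}$, where $s_i$ is a guess of $v$.* Such a sink exists exactly when $s_i\ne b_{ci}$. Any candidate from $v$'s round in this sink reads $(c,i)$, so it belongs to the same slot as $v$. The exception in rule 2 therefore does not apply, and $v$ is linked at length $t$ to every block of the sink. Hence $D_\zeta=t$.

So $v$ joins such a sink if it has a wrong guess, and joins its register otherwise. ∎

**Proof of Lemma 3.** By Lemma 2(a), at the test of $(c,j)$ each position holds exactly one pair of points between the clusters $X$ and $Y^b$. So $D_r(X,Y^b;d_\beta)$ is the distance in position $k_r$. Each term $b_{ci}2^{-i}$ with $i<j$ occurs in the value of exactly one of the $4K$ correct candidates. Averaging (2) with weights $\alpha_r\beta_l$ gives
$$\frac{2N+2}{\varepsilon}\Bigl(D_\zeta(X,Y^0)-D_\zeta(X,Y^1)\Bigr)=z_c-2^{-j}-\sum_{i<j}\rho_ib_{ci}2^{-i},\tag{5}$$
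where each $\rho_i$ is one of the ratios $\alpha_r/\alpha_r^\circ$.

By (1), replacing every $\rho_i$ by $1$ changes the right side by less than $2^{-J-2}$. After the replacement it is an odd multiple of $2^{-J-1}$, so its sign has not changed. Thus $b_{cj}=1$ exactly when $z_c>2^{-j}+\sum_{i<j}b_{ci}2^{-i}$. This is the recursion for the binary digits of $z_c$. ∎

**Proof of Theorem 1 for $q_K>0$.** For the upper bound, note that the polynomials (3) include all differences $d_\beta(e)-d_\beta(e')$. Their signs therefore determine which pairs realize each quantile, and then every comparison of merge distances. Discard the polynomials that vanish identically on $Z$, and add the affine functions defining the facets of $Z$.

Warren's theorem states that for $k\ge p$ nonzero polynomials of degree at most $2$ on $\mathbb R^p$, the set where none vanishes has at most $(8ek/p)^p$ connected components. The set of runs is constant on each component inside $Z$. Every region is open, so it meets such a component and hence contains it. Thus $R(S)=O(n^{4Kp})$.

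For the lower bound, a slot of round $(c,j)$ reads at most $\lceil j/(4K)\rceil$ rounds. For each $c$, the number of candidates is therefore at most
$$4K\sum_{j=1}^J2^{\lceil j/(4K)\rceil}<32K^22^h.$$
There are also $3pJ+1$ anchors and $p$ flags. Including $U$ and $V$, the instance has at most $C2^h$ points for a constant $C$. Choose the largest $h$ with $C2^h\le n$.

By Lemma 3, the $2^{Jp}=\Omega(n^{4Kp})$ points of $Q$ with $z_c=(g_c+\frac12)2^{-J}$, for integers $g_c$, give distinct outcome vectors. The cluster tree determines the outcomes, since the smallest cluster containing $x_{cj}$ and another anchor has $y_{cj}^{b_{cj}}$ as its only other anchor. Apply Lemma 1 with these points as the sets $Z_i$, and choose a tie-free parameter near each. This gives $T(S)\ge2^{Jp}$. ∎

**Proof of Theorem 2.** Consider the last event in a run at $\zeta\in Q$. The pair $(U,V)$ has $D_\zeta=t^*+\frac12$. Since $U$ is not linked to the flags, it is compatible with the cluster of $a$ exactly when no flag has joined $a$, and then this pair has $D_\zeta=t^*$. All other pairs are incompatible. By Lemma 2, flag $c$ joins $a$ exactly when $b_{cJ}=0$.

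Suppose $b_{cJ}=1$ for every $c$. Then $U$ joins $a$. From then on $V$ is incompatible with every other cluster, so its merge distances are at least $\alpha_KM'\ge2M$. All other merge distances are at most $M$. Hence $V$ merges last, and the loss is $0$.

Suppose instead that some $b_{cJ}=0$. Then $U$ merges with $V$, so they lie on the same side of the root split. One of them is entirely misplaced, and the loss is at least $25/51>0.49$.

For $g\in\{1,3,\dots,2^J-3\}^p$, take the cube
$$\bigl|z_c-(g_c+\tfrac12)2^{-J}\bigr|\le2^{-J}\qquad(c\in[p]).$$
These $(2^{J-1}-1)^p$ cubes lie in $Q$ and have disjoint interiors. At a center, Lemma 3 gives $b_{cJ}=1$ for all $c$. At a boundary point, some $z_c$ equals $(g_c\pm1+\frac12)2^{-J}$, so $b_{cJ}=0$. Apply Lemma 1 to the centers and the boundaries. ∎

**Proof of Corollary 1.** For the upper bound, apply Warren's theorem in the $L-1$ variables of $\beta$. For the lower bound, take $\alpha^\circ=\alpha$. Lemma 3 applies to each $\beta$-coordinate on the face of $Q$ where $\alpha=\alpha^\circ$, giving $2^{J(L-1)}$ trees. In Lemma 1, choose the perturbed distances linearly independent over $\mathbb Q(\alpha_1,\dots,\alpha_K)$. In a polynomial (3) arising from a tie, the sets $\{e_r\}$ and $\{e'_r\}$ are disjoint, so it remains nonzero when $\alpha$ is fixed. Tie-free values of $\beta$ are therefore dense. ∎

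**Proof of Corollary 2.** Before applying Lemma 1, add $n$ new points at distance $2M'$ from each other and from all old points. The old points merge first, in $\Omega(n^8)$ different ways. Each of these branches then has at least $n/2$ further nodes with at least $n/2$ clusters. The procedure examines every pair of clusters at every node. ∎

## B Appendix for Single Linkage

**Proof of Theorem 3.**

*General position.* Choose one witness parameter for each list, and a $p$-simplex $\Delta$ containing the witnesses. Add to each weight a tiny multiple of its rank in the tie-breaking order. At each witness the weights are now distinct and produce the same list. Perturb further, preserving these orders, so that the $m(p+1)$ weights at the vertices of $\Delta$ are algebraically independent over $\mathbb Q$.

If $\beta$ lies in a $k$-dimensional face of $\Delta$, and edges are grouped by their weight at $\beta$, then
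$$\sum_{\text{groups }C}(|C|-1)\le k.\tag{6}$$
Otherwise $k+1$ formally linearly independent differences $w_e-w_{e'}$ would vanish at $\beta$. Their values at the $k+1$ vertices of the face would form a singular matrix. But its determinant is a nonzero integer polynomial in the vertex weights, a contradiction.

Call a list $(f_1,\dots,f_{n-1})$ *valid at $\beta$* if each $f_t$ is a lightest edge joining different components of $\{f_1,\dots,f_{t-1}\}$. A valid list is the output of Kruskal's algorithm for some ordering of the tied edges. By (6), at most $2p$ edges are involved in ties, so at most $(2p)!$ lists are valid at any point of $\Delta$.

*Critical points.* Call an edge *live* at $\beta$ if its endpoints are not connected by strictly lighter edges. Let $C_1,\dots,C_s$ be the maximal sets of two or more live edges of equal weight, in increasing order of weight. Let $\Phi$ be the smallest face of $\Delta$ containing $\beta$. Call $\beta$ *critical* if it is the only point of the affine hull $\operatorname{aff}\Phi$ at which the weights agree within each $C_i$.

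The points of $\Delta$ where a given list is valid form a polytope. Apart from the facets of $\Delta$, its constraints are $w_{f_t}\le w_e$, where $e$ joins different components at step $t$. If such a constraint is tight at a point of the polytope, every strictly lighter edge lies inside a component, so both $f_t$ and $e$ are live. Every vertex of the polytope is therefore critical. Each witnessed list has a nonempty polytope, so the number of lists is at most $(2p)!$ times the number of critical points.

*Signatures.* Fix a face $\Phi$ of dimension $k\ge1$ and a number $s$, and consider the critical points with these data. Criticality and (6) give $\sum_i(|C_i|-1)=k$, so $s\le k$. Lift each critical point to
$$x=(\beta,z_1,\dots,z_s)\in\operatorname{aff}\Phi\times\mathbb R^s,$$
where $z_i$ is the common weight of $C_i$. On this space of dimension $k+s$, define the affine functions
$$g_{i,e}(\beta',z')=w_e(\beta')-z_i'.$$
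The $k+s$ functions $g_{i,e}$ with $e\in C_i$ have $x$ as their only common zero. They are therefore a basis for the affine functions vanishing at $x$. In particular, there are coefficients $\lambda_{i,e}$ such that, for all $(\beta',z')$,
$$\sum_i(z_i-z_i')=\sum_i\sum_{e\in C_i}\lambda_{i,e}\,g_{i,e}(\beta',z').\tag{7}$$
Comparing the coefficients of $z_i'$ gives $\sum_{e\in C_i}\lambda_{i,e}=1$. So we can choose an edge $e_i(x)\in C_i$ with a positive coefficient. The *signature* of $x$ is the set of the $k$ remaining pairs $(i,e)$, with $e\in C_i\setminus\{e_i(x)\}$. There are at most $(pm)^k$ signatures.

*At most $n^s$ points share a signature.* Order the points with a given signature by nondecreasing $\sum_iz_i$, and let $x'=(\beta',z')$ come after $x$. Evaluate the identity (7) for $x$ at $x'$. The terms in the signature vanish, leaving
$$\sum_i\lambda_{i,e_i(x)}\,g_{i,e_i(x)}(x')\le0.$$
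The coefficients are positive, and the terms are not all zero because $x'\ne x$. Hence
$$w_{e_i(x)}(\beta')<z_i'\quad\text{for some }i.\tag{8}$$

Orient the edges of $G$ arbitrarily. For an edge $e$ from $u$ to $v$, put $\partial e=\mathbf 1_u-\mathbf 1_v\in\mathbb R^n$. Consider the graph of edges with weight less than $z_i'$ at $\beta'$, and let $\chi_i(x')\in\mathbb R^n$ be the indicator of its component containing the tail of $e_i(x')$. For any two points with the given signature, define
$$H(x,x')=\prod_{i=1}^s\bigl\langle\partial e_i(x),\chi_i(x')\bigr\rangle=\Bigl\langle\bigotimes_{i=1}^s\partial e_i(x),\ \bigotimes_{i=1}^s\chi_i(x')\Bigr\rangle.$$

Each $e_i(x)$ is live at $x$, so $H(x,x)=1$. If $x'$ comes after $x$, then (8) puts both endpoints of some $e_i(x)$ in one component of the graph defining $\chi_i(x')$, so $H(x,x')=0$. Thus $H$ is triangular and nonsingular. The tensor expression shows that its rank is at most $n^s$, which proves the claim.

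Summing over faces, values of $s$, and signatures, and including the vertices of $\Delta$, gives at most $2^{p+1}(p+1)(pmn)^p$ critical points. ∎

**Proof of Lemma 4.**

*Upper bound.* Take the complete graph on $S$ with weights $d_\beta$, and let a list be valid at $\beta$. Its weights are nondecreasing. We claim that $\beta$ is tie-free exactly when they are strictly increasing. If a second pair of clusters ties at step $t$, its lightest edge still joins different components after the merge, so $w_{f_{t+1}}=w_{f_t}$. Conversely, if these weights are equal, then $f_{t+1}$ joins a second closest pair at step $t$.

Suppose one list is valid at two tie-free parameters. Validity and strict increase are both convex conditions, so the segment between the parameters is tie-free and they lie in the same region. Distinct regions therefore give distinct lists, and Theorem 3 yields $R(S)=O(n^{3p})$.

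*Lower bound.* Let $k=\lfloor n/(2p)\rfloor\ge3$. For each $c\in[p]$, make a group of hub points $h_1,\dots,h_k$ and satellites $s_1,\dots,s_k$, and put $z_c=(3k+2)L\beta_c$. Hub points of one group are at distance $0$. Within group $c$, for $a\ne i$, set
$$d_\beta(s_a,h_i)=C+(z_c-3i-2^{-a})^2-z_c^2.$$
This is affine in $\beta$, so its values at the vertices of $\Delta_L$ define the base distances. Choose $C$ to make it positive on $\Delta_L$. Give all remaining pairs a constant distance larger than all these values.

In every run, the hubs form first. The satellites then join their own hubs one at a time, and only afterwards do groups merge. The cluster tree records the order of the satellites in each group.

Let $z_c\in(3i,3i+1)$ with $i\in[k]$. Then $|z_c-3i-2^{-a}|<1$, while $|z_c-3i'-2^{-a}|>2$ for $i'\ne i$. So the satellites $s_a$ with $a\ne i$ join in order of $|z_c-3i-2^{-a}|$, and $s_i$ joins last. As $z_c$ crosses the interval, each pair $a,a'\ne i$ swaps exactly once, at $3i+(2^{-a}+2^{-a'})/2$. These values are distinct, so the interval gives $\binom{k-1}2+1$ different strict orders. Orders from different intervals have different last satellites.

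All these choices have $\beta_c<1/L$, so they can be made independently for $c=1,\dots,p$. We obtain at least $\bigl(k\binom{k-1}2\bigr)^p=\Omega(n^{3p})$ parameters, no two of which share a cluster tree. Applying Lemma 1 to these parameters gives $T(S)=\Omega(n^{3p})$. ∎
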